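# Dynamic Procurement of New Products with Many Covariates: Residual Trees in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A firm buys a new product from several suppliers over a fixed horizon. It has demand histories for $n$ earlier products, each described by $m$ covariates. We ask what cost it can achieve when $m$ grows with $n$.

**Academic/practical relevance:** Ban, Gallien and Mersereau (2019) proved that their Residual Tree method is asymptotically optimal for fixed $m$. The later guarantees we know for residual-based optimization also require the regression error to vanish, which generally fails when $m$ is comparable to $n$.

**Methodology:** We build a tree from residual paths corrected by approximate message passing, learning the noise score from those same paths. We bound the cost of every competing method by a Bayesian argument.

**Results:** For linear demand with pre-season covariates, lagged demands and independent finite-variance errors, the original method is asymptotically optimal whenever $m/n\to0$, for any covariate distribution. No method can relax this condition in general. When $m/n\to\rho\in(0,\infty)$, we determine the limiting minimax cost exactly, assuming standard Gaussian covariates, a nonsingular signal covariance, and log-concave noise with finite Fisher information. Our method attains this cost without knowing the noise law or the signal covariance. Without log-concavity we obtain upper and lower bounds that may differ. All results allow arbitrary lead times and compact, possibly nonconvex, order sets.

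**Managerial implications:** With many covariates, least-squares residuals understate demand risk. In a Gaussian newsvendor example with $m=n/2$, the original tree's limiting mismatch cost is 79% above that of a firm that knows the demand model. The best achievable figure is 19%, and ignoring covariates gives 41%.

**Key words:** new product, inventory management, Residual Tree method, high-dimensional covariates, minimax optimality

## 1. Introduction

A retailer launching a product must commit to its slowest suppliers before seeing any sales. Its main evidence is the record of similar products. Such records tend to be wide and short: attributes are cheap to collect, while comparable products are few.

The Residual Tree method of Ban, Gallien and Mersereau (2019), henceforth BGM, converts this record into orders. It regresses demand on covariates, adds binned residuals to the new product's forecast, and solves the resulting multi-stage program. BGM's Theorem 1 shows that optimal values and first-period decisions are asymptotically correct as $n\to\infty$ with the number of covariates fixed.

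We improve that theorem in two steps. First, we find how fast the dimension may grow. In BGM's model with pre-season covariates and lagged demands, $m=o(n)$ suffices, without any condition on the covariate distribution. The number of bins may diverge arbitrarily slowly (Theorem 1).

Second, we go past that threshold, where no method can in general match a firm that knows the demand model. Suppose that $m/n\to\rho\in(0,\infty)$, the covariates are standard Gaussian, the signal covariance $\Omega$ is nonsingular, and the noise is log-concave with finite Fisher information. Our main result (Theorem 2) says that the limiting minimax cost is the value of an ordinary procurement problem. In that problem, the noise path is enlarged by an independent Gaussian vector whose covariance $C$ is the unique solution of

$$C^{-1}=\Omega^{-1}+\rho^{-1}\mathcal I(C).$$

Here $\mathcal I(C)$ is the Fisher information matrix of the enlarged noise. A corrected residual tree attains this cost from the data alone, even when $m>n$.

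Section 2 reviews earlier work, Section 3 gives the model, and Section 4 the algorithms. Section 5 states the theorems, Section 6 works out an example, and Section 7 concludes. Proofs are in the Electronic Companion.

## 2. Literature Review

The first related stream is optimization with covariates. Ban and Rudin (2019) treat the newsvendor, and Bertsimas, McCord and Sturt (2023) prove asymptotic optimality for multi-stage problems with covariates of fixed dimension. Kannan, Bayraksan and Luedtke (2025) give rates for residual-based sample average approximation, including sparse regression and leave-one-out residuals. Kannan, Ho-Nguyen and Luedtke (2025) announce a multi-stage extension for time series. Qin, Simchi-Levi and Zhu (2026) study the sample complexity of multi-period inventory control. This stream shows when the cost under a known model can be approached. Our main result concerns a regime in which it cannot.

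The second stream studies residuals in high dimensions. Bickel and Freedman (1983) showed that least-squares residuals recover the error law when $m/n\to0$, and we reuse their projection argument. El Karoui and Purdom (2018) document the failure at proportional dimension, and Bai et al. (2021) analyze a related bias in quantile regression.

The third stream gives exact limits for prediction. Dicker (2016) proves that ridge regression is asymptotically minimax over spheres under Gaussian noise. Bean et al. (2013) identify the role of the Fisher information of Gaussian-smoothed noise. The closest work statistically is Barbier et al. (2019), who find the Bayes-optimal error for a scalar response with known prior and noise law. Aubin et al. (2018) consider multi-index extensions. Our fixed-point equation is the replica-symmetric equation of this literature, specialized to our model, and we do not claim it as new.

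We borrow several tools:

- The forecasting step is a form of generalized approximate message passing (Rangan 2011, Tan and Venkataramanan 2023), analyzed through Javanmard and Montanari (2013). Clarté and Zdeborová (2024) use such iterations to approximate leave-one-out residuals.
- We estimate the signal covariance as in Dicker (2014) and the score as in Hyvärinen (2005). Kamilov et al. (2014), Montanari, Ruan and Yan (2018) and Feng et al. (2024) adapt to unknown noise in related settings.
- The tree is a version of the adapted empirical measure of Backhoff et al. (2022).
- The lower bound uses the side-information device of Montanari (2008) and the random-projection argument of Diaconis and Freedman (1984).

To our knowledge, what is new is the exact minimax cost of a multi-stage decision problem in the proportional regime, and a method that attains it with an unknown noise law.

## 3. Model

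### 3.1. Demand Model and Available Data

Product $k$ has covariates $x_k\in\mathbb R^m$, known before its season, and a demand path

$$d_k=\alpha+\beta^\top x_k+\eta_k\in\mathbb R^T,\qquad \beta\in\mathbb R^{m\times T}.\tag{1}$$

The pairs $(x_k,\eta_k)$ are iid, and $\eta_k$ is independent of $x_k$ with mean zero and finite variance. The firm observes $(x_k,d_k)$ for $k=1,\dots,n$, and the covariates $x_0$ of the new product. The horizon $T$ and the law of $\eta$ do not change with $n$.

We write $\mathbf I$ for an identity matrix, $\|\cdot\|$ for the Frobenius norm, $\preceq$ for the semidefinite order, $\|\cdot\|_1$ for the $L^1$ (total variation) norm, and $W_1,W_2$ for Wasserstein distances. The symbol $N_C$ denotes an independent vector with law $\gamma_C=N(0,C)$.

**Assumption A.** We have $\eta=\Gamma^{-1}\varepsilon$, where $\Gamma$ is unit lower triangular. The errors $\varepsilon_1,\dots,\varepsilon_T$ are independent, with laws $F_t$ and variances $\sigma_t^2\in(0,\infty)$. The dimension $m$, the law of $x_k$, and the coefficients $\alpha,\beta$ may vary arbitrarily with $n$.

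Under Assumption A, $d_{kt}$ is an affine function of $x_k$ and the earlier demands, plus $\varepsilon_{kt}$. This is BGM's model with pre-season covariates and lagged demands. We do not treat exogenous covariates revealed during the season.

**Assumption B.** We have $x_k\sim N(0,\mathbf I)$ and $m/n\to\rho\in(0,\infty)$. The vector $\alpha$ is fixed. The noise has a weakly differentiable density $p$ whose score $\psi=\nabla p/p$ satisfies $\mathbb E|\psi(\eta)|^2<\infty$. For a fixed $\Omega\succ0$,

$$\beta\in\mathcal B_n=\{\beta:\|\beta^\top\beta-\Omega\|\le m^{-1/4}\}.$$

Thus $\Omega$ is the limiting covariance of the part of demand that covariates explain. Assumption B allows serially dependent noise and requires no sparsity. Gaussian covariates with a known mean and covariance can be standardized to satisfy it.

### 3.2. Optimization Problem Formulation

At the start of period $t$ the firm orders $q_t=(q_{tj})_j$ from a nonempty compact set $\mathcal Q_t$. Supplier $j$ has unit cost $c_{tj}$ and lead time $\ell_j\ge0$. Set $q_{sj}=0$ for $s\le0$. Starting from a given $I_0$, inventory and lost sales are

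$$I_t=\Big(I_{t-1}+\sum_jq_{t-\ell_j,j}-d_t\Big)^+,\qquad l_t=\Big(d_t-I_{t-1}-\sum_jq_{t-\ell_j,j}\Big)^+ .$$

With holding costs $h_t$, shortage costs $b_t$ and salvage value $v$, the total cost is

$$\kappa(q,d)=\sum_{t<T}h_tI_t+\sum_tb_tl_t+\sum_{t,j}c_{tj}q_{tj}-vI_T .$$

A policy $\pi$ chooses $q_t\in\mathcal Q_t$ as a Borel function of earlier demands. If demand is $f+r$, with $f$ known and $r\sim P$, we may view $q_t$ as a function of $r_{<t}$. The optimal cost is

$$V(f,P)=\inf_\pi\int\kappa(\pi(r),f+r)\,P(dr).\tag{PP}$$

For finitely supported $P$ this is a scenario-tree program.

Let $\bar\kappa(q,d)=\kappa(q,d)-\kappa(0,d)$, and let a bar on any cost mean that $\bar\kappa$ replaces $\kappa$. The subtracted term does not depend on the policy. Since $\kappa$ is globally Lipschitz, there are constants $L,M$ such that $\kappa$ and $\bar\kappa$ are $L$-Lipschitz in $d$ and $|\bar\kappa|\le M$. Hence

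$$|\bar V(f,P)-\bar V(f',P')|\le L|f-f'|+M\|P-P'\|_1.\tag{2}$$

Theorems 1 and 2 use only the Lipschitz property of $\kappa$, so they also hold if negative demands are truncated at zero in the cost.

A *method* maps the data and $x_0$ to a policy, measurably and possibly at random. Its expected cost on the new product, averaged over the data and $x_0$, is $\mathrm{Cost}_n(\beta)$. Its *regret* is $\overline{\mathrm{Cost}}_n(\beta)-\mathbb E\bar V(\alpha+\beta^\top x_0,P_0)$, where $P_0$ is the law of $\eta$. Throughout, minimizers are selected measurably.

## 4. Solution Approach: the Corrected Residual Tree Method

### 4.1. Residual Tree Algorithm (Least-squares version)

This is BGM's algorithm, with the binning rule used in their computations. For each $t$, regress $d_{kt}$ on $(1,x_k,d_{k1},\dots,d_{k,t-1})$, or on a fixed sublist containing every regressor with a nonzero coefficient. Let $\hat F_t$ put mass $1/B$ on each residual quantile at the levels $(b-\frac12)/B$, $b=1,\dots,B$. The tree follows the fitted recursion with independent errors drawn from $\hat F_t$. The firm solves the tree problem and re-solves it each period from the observed history.

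### 4.2. Residual Tree Algorithm (Corrected version)

Fix a dense sequence $\omega_1,\omega_2,\dots$ of nonzero vectors in $\mathbb R^T$, distinct up to sign. For an integer resolution $R\ge1$, let

$$\phi(r)=\big(r,\ \cos\omega_1^\top r,\ \sin\omega_1^\top r,\ \dots,\ \cos\omega_R^\top r,\ \sin\omega_R^\top r\big)\in\mathbb R^{T+2R}.$$

**Step 1.** *Tree construction.*

(a) *Forecasts and corrected residuals.* Let $\hat\alpha$ be the average historical demand path. Let $X$ and $Y$ have rows $x_k$ and $d_k-\hat\alpha$. Set

$$\hat\Omega=n^{-2}Y^\top(XX^\top-m\mathbf I)Y,\qquad\hat\beta^0=0,\qquad r^0=Y.$$

For $i=0,\dots,R-1$, let $\hat J$ and $\hat\Sigma$ be the averages of the Jacobian $\nabla\phi$ and of $\phi\phi^\top$ over the rows $r_k^i$. Let $s$ have rows $\hat J^\top\hat\Sigma^{-1}\phi(r_k^i)$, and compute

$$\hat{\mathcal I}=\hat J^\top\hat\Sigma^{-1}\hat J,\qquad \hat C=\Big(\hat\Omega^{-1}+\frac nm\hat{\mathcal I}\Big)^{-1},$$

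$$\hat\beta^{i+1}=\frac1m\big(X^\top s+n\hat\beta^i\hat{\mathcal I}\big)\hat C,\qquad r^{i+1}=Y-X\hat\beta^{i+1}+s\hat C.\tag{3}$$

Stop early if $\hat\Omega$ or $\hat\Sigma$ is not positive definite. Call the final iterates $\hat\beta$ and $r$.

(b) *Binning of paths.* Let $[\cdot]_R$ clip each coordinate to $[-R,R]$ and round it down to a multiple of $2^{-R}$. Let $\hat P$ be the empirical law of $[r_1]_R,\dots,[r_n]_R$. Paths with a common prefix share a node.

**Step 2.** *Optimization.* Set $f=\hat\alpha+\hat\beta^\top x_0$ and solve (PP) for $(f,\hat P)$. In period $t$, place the order attached to the node $[d_{0,<t}-f_{<t}]_R$. If that node is absent, place a fixed feasible order.

**Step 3.** *Selection.* Hold out $\lceil\sqrt n\rceil$ products. On the others, fit the corrected trees with $R=1,\dots,\lceil\log n\rceil$ and the least-squares tree with $B=\lceil\log n\rceil$. Use the candidate with the lowest average cost on the held-out products.

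We call Steps 1–3 the *Corrected Residual Tree method*.

**Remarks.**

1. *The correction.* The term $s\hat C$ in (3) removes a product's influence on its own forecast. The corrected residuals then behave like forecast errors on new products.
2. *Whole paths.* Estimation errors are generally correlated across periods, even if the $\varepsilon_t$ are independent. Binning whole paths lets early sales inform the firm about these errors. Each corrected tree has at most $n$ leaves.

## 5. Theory: Asymptotic Optimality with Many Covariates

We begin with the range in which the original method works.

**Theorem 1.** *Under Assumption A, let $m/n\to0$ and $B\to\infty$. Then the regret of the least-squares tree tends to zero. Its optimal value minus $V(\alpha+\beta^\top x_0,P_0)$ tends to zero in probability, as does the true suboptimality of its first order. The regret of the Corrected Residual Tree method also tends to zero.*

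Unlike BGM's theorem, this needs no moment or rank condition on the covariates, no continuity of the errors, and no linear growth of $B$.

Now take Assumption B. For $C\succeq0$, let $P_C$ be the law of $\eta+N_C$, let $\psi_C$ be its score, and let $\mathcal I(C)=\int\psi_C\psi_C^\top dP_C$. For $0\preceq C\preceq\Omega$ define

$$\Phi(C)=\big(\Omega^{-1}+\rho^{-1}\mathcal I(C)\big)^{-1},\qquad \mathcal J(C)=\mathbb E\,V(\alpha+N_{\Omega-C},P_C).$$

Thus $\mathcal J(C)$ is the optimal cost when a part of the signal with covariance $C$ remains unknown. Knowing the model costs $\mathcal J(0)$, and ignoring covariates costs $\mathcal J(\Omega)$. Lemma EC.4 shows that $\Phi$ has a least fixed point $C_-$ and a greatest fixed point $C_+$, with $0\prec C_-\preceq C_+\prec\Omega$.

**Theorem 2.** *Suppose Assumption B holds.*

*(i) Every method, even one that knows $\alpha$, $p$ and $\Omega$, satisfies*

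$$\liminf_{n\to\infty}\ \sup_{\beta\in\mathcal B_n}\mathrm{Cost}_n(\beta)\ \ge\ \mathcal J(C_-).$$

*(ii) The Corrected Residual Tree method, which knows none of them, satisfies*

$$\limsup_{n\to\infty}\ \sup_{\beta\in\mathcal B_n}\mathrm{Cost}_n(\beta)\ \le\ \mathcal J(C_+).$$

*(iii) If $p$ is log-concave, then $C_-=C_+$. In this case the method is asymptotically minimax over $\mathcal B_n$, and the minimax cost converges to $\mathcal J(C_+)$.*

Part (iii) covers BGM's recursion with Gaussian, logistic or Laplace errors. For other densities, (i) and (ii) still match whenever the fixed point is unique. The matrices $C_\pm$ do not depend on costs, lead times or order sets.

The lower bound also shows that the growth condition in Theorem 1 is sharp.

**Corollary 1.** *Let $T=1$, with one supplier of zero lead time, $\mathcal Q_1=[0,\bar q]$, $\bar q>0$, and $b_1>c_{11}>v$. Under Assumption B, for every $\rho>0$ and every method, the worst-case regret over $\mathcal B_n$ has a positive limit inferior.*

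The proof of (i) shows that, with a negligible amount of extra information, the Bayesian forecast error becomes Gaussian. Its covariance must then solve the fixed-point equation. The proof of (ii) shows that recursion (3) iterates an approximation of $\Phi$, and that its residuals have the law the tree needs.

## 6. Numerical Illustration

The figures here evaluate limiting formulas and are not simulations. Take the newsvendor of Corollary 1 with $I_0=0$, standard normal noise, $\Omega=1$, and critical ratio $\tau=0.9$. Let $\bar q=2\alpha$ and send $\alpha\to\infty$ after $n\to\infty$, so that the order bounds play no role. We compare mismatch costs, that is, expected cost minus $c_{11}\alpha$.

Here $\mathcal I(C)=1/(1+C)$, so $C_\pm=(\sqrt{1+4\rho^2}-1)/(2\rho)$. The minimax mismatch cost is $\sqrt{1+C_\pm}$ times that under a known model.

For $\rho<1$, standard Gaussian regression theory gives least-squares residuals a limiting variance $1-\rho$. The true forecast error has variance $1/(1-\rho)$. The corresponding ratio for the least-squares tree is therefore

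$$\frac{\mathcal L((1-\rho)\zeta)}{\sqrt{1-\rho}\ \mathcal L(\zeta)},\qquad\mathcal L(y)=\mathbb E(y-N_1)^+-\tau y,$$

where $\zeta$ is the standard normal $\tau$-quantile.

| $\rho$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Corrected tree (minimax) | 5 | 11 | 19 | 27 | 33 |
| Least-squares tree | 6 | 22 | 79 | – | – |
| Ignoring covariates | 41 | 41 | 41 | 41 | 41 |

*Table 1: Limiting percentage increase in mismatch cost over a firm that knows the demand model.*

## 7. Conclusion

Under Assumption A, the original Residual Tree method remains asymptotically optimal for all $m=o(n)$. Under Assumption B with log-concave noise, the corrected method attains the exact minimax cost at every ratio $m/n\to\rho\in(0,\infty)$.

The second result has limits. It needs Gaussian covariates with known covariance and a nonsingular $\Omega$. It holds for each fixed noise law and gives no rate. It is a worst-case statement over $\mathcal B_n$, so a firm that knows $\beta$ to be sparse may do better. When $\Phi$ has several fixed points, we have not determined the minimax cost.

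## References

Aubin, B., A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. 2018. The committee machine: Computational to statistical gaps in learning a two-layers neural network. *NeurIPS* 31.

Backhoff, J., D. Bartl, M. Beiglböck, J. Wiesel. 2022. Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.* 32(1).

Bai, Y., S. Mei, H. Wang, C. Xiong. 2021. Understanding the under-coverage bias in uncertainty estimation. *NeurIPS* 34.

Ban, G.-Y., J. Gallien, A. Mersereau. 2019. Dynamic procurement of new products with covariate information: The residual tree method. *Manufacturing Service Oper. Management* 21(4).

Ban, G.-Y., C. Rudin. 2019. The big data newsvendor: Practical insights from machine learning. *Oper. Res.* 67(1).

Barbier, J., F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. 2019. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116(12).

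Bean, D., P. Bickel, N. El Karoui, B. Yu. 2013. Optimal M-estimation in high-dimensional regression. *PNAS* 110(36).

Bertsimas, D., C. McCord, B. Sturt. 2023. Dynamic optimization with side information. *Eur. J. Oper. Res.* 304(2).

Bickel, P., D. Freedman. 1983. Bootstrapping regression models with many parameters. *A Festschrift for Erich L. Lehmann*. Wadsworth.

Clarté, L., L. Zdeborová. 2024. Building conformal prediction intervals with approximate message passing. arXiv:2410.16493.

Diaconis, P., D. Freedman. 1984. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12(3).

Dicker, L. 2014. Variance estimation in high-dimensional linear models. *Biometrika* 101(2).

Dicker, L. 2016. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22(1).

El Karoui, N., E. Purdom. 2018. Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.

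Feng, O., Y.-C. Kao, M. Xu, R. Samworth. 2024. Optimal convex M-estimation via score matching. arXiv:2403.16688.

Feng, O., R. Venkataramanan, C. Rush, R. Samworth. 2022. A unifying tutorial on approximate message passing. *Found. Trends Mach. Learn.* 15(4).

Hyvärinen, A. 2005. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Javanmard, A., A. Montanari. 2013. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference* 2(2). arXiv:1211.5164.

Kamilov, U., S. Rangan, A. Fletcher, M. Unser. 2014. Approximate message passing with consistent parameter estimation and applications to sparse learning. *IEEE Trans. Inform. Theory* 60(5).

Kannan, R., G. Bayraksan, J. Luedtke. 2025. Data-driven sample average approximation with covariate information. *Oper. Res.*, doi:10.1287/opre.2020.0533.

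Kannan, R., N. Ho-Nguyen, J. Luedtke. 2025. Data-driven multistage stochastic optimization on time series. Abstract, XVIIth Conference on Stochastic Programming.

Montanari, A. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19(4).

Montanari, A., F. Ruan, J. Yan. 2018. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Rangan, S. 2011. Generalized approximate message passing for estimation with random linear mixing. *Proc. IEEE ISIT*.

Tan, N., R. Venkataramanan. 2023. Mixed regression via approximate message passing. *J. Mach. Learn. Res.* 24.

# Electronic Companion

Limits of random quantities are in probability unless stated otherwise. The $n\times T$ matrix with rows $\eta_k$ is $\mathsf W$.

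## Appendix A: Proof of Theorem 1

Let $\mathcal H$ be generated by the data and $x_0$. For period $t$, let $w_{kt}$ be the regressors, and let $\theta_t,\hat\theta_t$ be the true and fitted coefficients. Let $a_t,\hat a_t\in\mathbb R^T$ hold the lag coefficients, padded with zeros. These are the rows of $\mathbf I-\Gamma$ and of its estimate $\mathbf I-\hat\Gamma$. Put $\delta_t=w_{0t}^\top(\hat\theta_t-\theta_t)$.

**Lemma EC.1.** *Under the hypotheses of Theorem 1, $W_1(\hat F_t,F_t)\to0$, $\hat\Gamma\to\Gamma$, and $\mathbb E[|\delta_t|\mid\mathcal H]\to0$.*

*Proof.* Let $X_t$ be the design matrix, $\Pi_t$ the projection onto its columns, and $e_t=(\varepsilon_{kt})_{1\le k\le n}$. The vector $e_t$ is independent of $w_{0t},\dots,w_{nt}$. Hence

$$X_t(\hat\theta_t-\theta_t)=\Pi_te_t,\qquad\mathbb E|\Pi_te_t|^2\le\sigma_t^2(m+T)=o(n).\tag{EC.1}$$

The residual vector is $e_t-\Pi_te_t$. Its empirical law therefore converges to $F_t$ in $W_1$, and its mean square $\varsigma^2$ is $O_P(1)$.

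On the interior bins the empirical quantile function lies in $[-\varsigma\sqrt B,\varsigma\sqrt B]$, so their binning errors telescope to at most $2\varsigma/\sqrt B$. The two end bins contribute at most $\varsigma\sqrt{2/B}$, by Cauchy–Schwarz and because a median minimizes absolute deviation. This proves the first claim.

Let $\Pi$ project onto the constant vector and the columns of $X$. Then $\mathbb E\|\Pi\mathsf W\|^2\le(m+1)\mathbb E|\eta|^2$, so $\mathsf W^\top(\mathbf I-\Pi)\mathsf W/n\to\mathrm{Cov}(\eta)\succ0$. By (1) and (EC.1),

$$|(\mathbf I-\Pi)\mathsf W(\hat a_t-a_t)|=|(\mathbf I-\Pi)X_t(\hat\theta_t-\theta_t)|=o_P(\sqrt n).$$

This proves the second claim.

Let $\lambda$ be the leverage of $w_{0t}$ among the $n+1$ rows $w_{0t},\dots,w_{nt}$. Exchangeability gives $\mathbb E\lambda\le(m+T)/(n+1)\to0$. If $\lambda<1$, then $w_{0t}$ lies in the row space of $X_t$. Given these rows, $\delta_t$ then has mean zero and variance $\sigma_t^2\lambda/(1-\lambda)$. So $\delta_t\to0$. The third claim follows from the identity $\delta_t=\mathbb E[\delta_t\mid\mathcal H]+(\hat a_t-a_t)^\top\eta_0$ and the second claim. □

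**Lemma EC.2.** *The expected cost of the candidate selected in Step 3 exceeds that of any fixed candidate by at most $2M(N_c/n_v)^{1/2}$. Here $N_c$ is the number of candidates and $n_v$ the number of held-out products.*

*Proof.* Ranking by $\kappa$ is the same as ranking by $\bar\kappa$. Given the training data, each held-out average of $\bar\kappa$ is unbiased with variance at most $M^2/n_v$. The expected largest deviation is thus at most $M(N_c/n_v)^{1/2}$, and selection loses at most twice the largest deviation. □

*Proof of Theorem 1.* Condition on $\mathcal H$. Let $U_t(q_{\le t},d_{<t})$ be the optimal expected total cost given the orders through period $t$ and the earlier demands. Let $\hat U_t$ be its counterpart in the tree model.

From a common history $d_{<t}$, continue both models using the errors $\varepsilon_u=F_u^{-1}(\upsilon_u)$ and $\hat\varepsilon_u=\hat F_u^{-1}(\upsilon_u)$, where the $\upsilon_u$ are independent uniforms. By dynamic programming, both optimal costs equal infima over the same class of order processes, namely those nonanticipative with respect to $(\upsilon_u)$.

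The two demand paths satisfy

$$\hat\Gamma(\hat d-d)=\big(1_{\{u\ge t\}}(\delta_u+\hat\varepsilon_u-\varepsilon_u)\big)_{u\le T}.$$

Averaging over the true history gives

$$\mathbb E\Big[\sup_{q_{\le t}}|\hat U_t-U_t|\ \Big|\ \mathcal H\Big]\le\Delta:=L\|\hat\Gamma^{-1}\|\sum_u\big(\mathbb E[|\delta_u|\mid\mathcal H]+W_1(\hat F_u,F_u)\big).$$

By Lemma EC.1, $\Delta\to0$. Taking $t=1$ bounds the value error by $\Delta$ and the suboptimality of the first order by $2\Delta$.

The conditional regret telescopes to

$$\sum_t\mathbb E\Big[U_t(q_{\le t},d_{<t})-\min_{q_t'}U_t(q_{<t},q_t',d_{<t})\ \Big|\ \mathcal H\Big].$$

Since $q_t$ minimizes $\hat U_t$, this is at most $2T\Delta$. It is also at most $2M$, so its expectation tends to zero. Lemma EC.2 gives the last assertion. □

## Appendix B: The Limiting Problem and Proof of Theorem 2(iii)

Assumption B holds from here on. Let $\xi\sim\nu$ be independent of $\eta$. For vector functions $u,w\in L^2(p)$, set

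$$\Lambda_{u,w}(\nu)=\mathbb E\big[\mathbb E(u(\eta)\mid\xi+\eta)\ \mathbb E(w(\eta)\mid\xi+\eta)^\top\big].$$

**Lemma EC.3.** *Let $\nu_n,\nu_n'$ be random probability measures such that $\mathbb E\|(\nu_n-\nu_n')*h\|_1\to0$ for every $h\in L^1$. Then $\mathbb E\|\Lambda_{u,w}(\nu_n)-\Lambda_{u,w}(\nu_n')\|\to0$.*

*Proof.* Work entrywise. The form is bilinear and bounded by $\|u\|_{L^2(p)}\|w\|_{L^2(p)}$, uniformly in $\nu$. We may therefore assume $|u|,|w|\le A$. Now

$$\Lambda_{u,w}(\nu)=\int\frac{(\nu*(up))\,(\nu*(wp))}{\nu*p},$$

with $0/0=0$. The map $(a,b,c)\mapsto bc/a$ is Lipschitz on the convex cone $\{|b|,|c|\le Aa\}$. Apply the hypothesis with $h=p$, $up$ and $wp$. □

**Lemma EC.4.**

*(a) The map $\mathcal I$ is continuous, positive definite and nonincreasing. Moreover, with $\mathrm{id}$ the identity function,*

$$\mathbb E[\eta\,\psi(\eta)^\top]-\Lambda_{\mathrm{id},\psi}(\gamma_C)=-C\,\mathcal I(C).\tag{EC.2}$$

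*(b) The map $C\mapsto P_C$ is continuous in $\|\cdot\|_1$, and $\mathcal J$ is nondecreasing.*

*(c) The iterates satisfy $\Phi^i(0)\uparrow C_-$ and $\Phi^i(\Omega)\downarrow C_+$. These limits are the least and greatest fixed points, and $0\prec C_-\preceq C_+\prec\Omega$.*

*Proof.* Put $r=\eta+N_C$. Since $\nabla(\gamma_C*p)=\gamma_C*(\psi p)$, we have $\psi_C(r)=\mathbb E[\psi(\eta)\mid r]$. Thus $\mathcal I(C)=\Lambda_{\psi,\psi}(\gamma_C)$.

Translations are continuous in $L^1$, so $C\mapsto\gamma_C*h$ is continuous for each $h\in L^1$. This gives the continuity of $P_C$ and, by Lemma EC.3, of $\mathcal I$. Applying the conditional-expectation formula with $P_C$ in place of $P_0$, and then Jensen's inequality, shows that $\mathcal I$ is nonincreasing.

Integration by parts gives $\mathbb E[r\psi_C(r)^\top]=\mathbb E[\eta\psi(\eta)^\top]=-\mathbf I$, so $\mathcal I(C)\succ0$. For smooth compactly supported $g$,

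$$\mathbb E[N_Cg(r)]=C\,\mathbb E\nabla g(r)=-C\,\mathbb E[\psi_C(r)g(r)].$$

Hence $\mathbb E[\eta\mid r]=r+C\psi_C(r)$, and (EC.2) follows.

If $C\preceq C'$, a firm that is told the component $N_{C'-C}$ of the noise may ignore it. So $V(f,P_{C'})\ge\mathbb EV(f+N_{C'-C},P_C)$. Averaging over $f$ gives $\mathcal J(C')\ge\mathcal J(C)$.

Finally, $\Phi$ is continuous and nondecreasing, with $0\prec\Phi(C)\prec\Omega$. Part (c) follows by monotone iteration. □

*Proof of Theorem 2(iii).* We first show that

$$\lambda\,\mathcal I(\lambda C)\succeq\mathcal I(C)\qquad\text{for }C\succ0,\ \lambda\ge1.\tag{EC.3}$$

A linear change of variables preserves log-concavity, so assume $C=\mathbf I$. Let $p_\lambda=p*\gamma_{\lambda\mathbf I}$ and $H_\lambda=-\nabla^2\log p_\lambda$. Convolution preserves log-concavity, so $H_\lambda\succeq0$. Also

$$H_\lambda=\lambda^{-1}\mathbf I-\lambda^{-2}\mathrm{Cov}(\eta\mid\eta+N_{\lambda\mathbf I})\preceq\lambda^{-1}\mathbf I,\qquad\mathcal I(\lambda\mathbf I)=\int H_\lambda\,p_\lambda.$$

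For a vector $e$, put $u=e^\top\nabla\log p_\lambda$. Both $p_\lambda$ and $p_\lambda u$ solve the heat equation, which gives

$$\big(\partial_\lambda-\tfrac12\nabla\!\cdot\!\nabla\big)(p_\lambda u^2)=-p_\lambda|\nabla u|^2=-p_\lambda|H_\lambda e|^2.$$

Integrate against smooth cutoffs increasing to one. The Laplacian term vanishes in the limit because $\int p_\lambda u^2$ is bounded. Therefore

$$\frac d{d\lambda}\big[\lambda\,\mathcal I(\lambda\mathbf I)\big]=\int(H_\lambda-\lambda H_\lambda^2)\,p_\lambda\succeq0,$$

which proves (EC.3).

Let $\lambda\ge1$ be the smallest number with $C_+\preceq\lambda C_-$. If $\lambda>1$, then

$$C_+^{-1}\succeq\Omega^{-1}+\rho^{-1}\mathcal I(\lambda C_-)\succeq\Omega^{-1}+(\lambda\rho)^{-1}\mathcal I(C_-)\succ\lambda^{-1}C_-^{-1}.$$

Thus $C_+\prec\lambda C_-$, contradicting minimality. So $C_+=C_-$. The remaining statements follow from parts (i) and (ii). □

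## Appendix C: Proofs of Theorem 2(i) and Corollary 1

The quantity $\mathbb E\kappa(0,d_0)$ converges uniformly on $\mathcal B_n$ to $\mathcal J(C)-\bar{\mathcal J}(C)$, which does not depend on $C$. It therefore suffices to prove parts (i) and (ii) for barred costs.

*Proof of Theorem 2(i).* Give $\beta$ independent $N(0,\Omega/m)$ rows. Then $\mathbb E\|\beta^\top\beta-\Omega\|^2=O(1/m)$, so $\mathbb P(\beta\in\mathcal B_n)\to1$. Since $\bar\kappa$ is bounded, it is enough to bound the cost averaged over this prior.

**Step 1: extra information.** Let $S_l=\beta+Z_l$, where the $Z_l$ are independent $m\times T$ standard Gaussian matrices. Let $\mathcal G_i$ be generated by $n+i$ historical products and $S_1,\dots,S_i$. The errors $e_i=\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal G_i]\|^2$ are nonincreasing and at most $\mathrm{tr}\,\Omega$. So some $i<\lfloor\sqrt n\rfloor$ satisfies

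$$e_i-e_{i+1}\le\mathrm{tr}\,\Omega/\lfloor\sqrt n\rfloor.$$

Fix this $i$ and reveal $\mathcal G=\mathcal G_i$ to the firm, which can only help it. Define

$$\bar\beta=\mathbb E[\beta\mid\mathcal G],\qquad C_n=\mathbb E[(\beta-\bar\beta)^\top(\beta-\bar\beta)\mid\mathcal G].$$

Define $\bar\beta'$ and $C_n'$ in the same way from $\mathcal G'=\sigma(\mathcal G,x_0,d_0)$. Let $K$ be the $mT\times mT$ conditional covariance matrix of $\beta$ given $\mathcal G$. Then $\mathbb E\,\mathrm{tr}K=\mathbb E\,\mathrm{tr}C_n\le\mathrm{tr}\,\Omega$.

Adding either one product or $S_{i+1}$ to $\mathcal G$ reduces the error by at most $e_i-e_{i+1}$. Adding product 0 reduces it by $\mathbb E\|\bar\beta'-\bar\beta\|^2$. Using $S_{i+1}$ in the best linear update already reduces it by $\mathbb E\,\mathrm{tr}[K^2(\mathbf I+K)^{-1}]$. Consequently,

$$\|\bar\beta'-\bar\beta\|\to0,\qquad\|K\|_{\rm op}\to0.\tag{EC.4}$$

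**Step 2: Gram matrices.** Let $\tilde\beta$ be a conditionally independent copy of $\beta$ given $\mathcal G$. Each entry of $\bar\beta^\top(\beta-\bar\beta)$ has conditional second moment at most $\|K\|_{\rm op}\|\bar\beta\|^2$. For the entries of $(\tilde\beta-\bar\beta)^\top(\beta-\bar\beta)$ the bound is $\|K\|_{\rm op}\mathrm{tr}K$. Both matrices therefore tend to zero.

Since $\beta^\top\beta\to\Omega$ in $L^2$, conditioning gives

$$\bar\beta^\top\bar\beta+C_n\to\Omega,\qquad\bar\beta'^\top\bar\beta'+C_n'\to\Omega.\tag{EC.5}$$

By (EC.4), $C_n'-C_n\to0$. Expanding $\beta^\top\beta$ around $\bar\beta$ also gives

$$(\beta-\bar\beta)^\top(\beta-\bar\beta)-C_n\to0,\qquad(\beta-\tilde\beta)^\top(\beta-\tilde\beta)-2C_n\to0.\tag{EC.6}$$

**Step 3: the forecast error is Gaussian.** Let $\nu_n$ be the conditional law of $(\beta-\bar\beta)^\top x_0$ given $(\mathcal G,x_0)$, and let $\hat\nu_n$ be its characteristic function. Averaging over the independent Gaussian vector $x_0$ gives

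$$\mathbb E\big|\hat\nu_n(\omega)-e^{-\omega^\top C_n\omega/2}\big|^2=\mathbb E\Big[e^{-|(\beta-\tilde\beta)\omega|^2/2}-2e^{-|(\beta-\bar\beta)\omega|^2/2-\omega^\top C_n\omega/2}+e^{-\omega^\top C_n\omega}\Big].$$

By (EC.6), this tends to zero for each $\omega$. We deduce that

$$\mathbb E\|(\nu_n-\gamma_{C_n})*h\|_1\to0\qquad\text{for every }h\in L^1.\tag{EC.7}$$

For smooth compactly supported $h$, Plancherel's theorem and dominated convergence give convergence in $L^2$, hence in $L^1$ on every ball. The contribution outside a large ball is uniformly small, because both measures have expected second moment at most $\mathrm{tr}\,\Omega$. Such $h$ are dense in $L^1$, and convolution with a probability measure is a contraction. This proves (EC.7).

**Step 4: its covariance is a fixed point.** The posterior density of $\beta$ given $\mathcal G'$ is proportional to

$$\exp\Big(-\frac m2\mathrm{tr}(\beta\Omega^{-1}\beta^\top)-\frac12\sum_{l\le i}\|S_l-\beta\|^2\Big)\prod_{k=0}^{n+i}p(d_k-\alpha-\beta^\top x_k).$$

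Almost surely it is weakly differentiable, and both $\beta$ and the logarithmic gradient are square integrable under it. Let $\beta_j$ denote row $j$, written as a column. The logarithmic gradient in $\beta_j$ is

$$G_j=-m\Omega^{-1}\beta_j+\sum_{l\le i}(S_{l,j}-\beta_j)-\sum_kx_{kj}\psi(\eta_k).$$

Integration by parts gives $\mathbb E[(\beta_j-\bar\beta_j')G_j^\top\mid\mathcal G']=-\mathbf I$. Sum over $j$ and use $(\beta-\bar\beta')^\top x_k=-(\eta_k-\mathbb E[\eta_k\mid\mathcal G'])$. The result is

$$\mathbf I=C_n'\Big(\Omega^{-1}+\frac im\mathbf I\Big)-\frac1m\sum_{k=0}^{n+i}\mathrm{Cov}\big(\eta_k,\psi(\eta_k)\mid\mathcal G'\big).\tag{EC.8}$$

Let $\chi$ be a continuous compactly supported scalar function. Multiply (EC.8) by $\chi(C_n')$ and take expectations. By exchangeability, each summand contributes as much as $D_n=\mathrm{Cov}(\eta_0,\psi(\eta_0)\mid\mathcal G')$.

The matrices $D_n$ are uniformly integrable, since $\|D_n\|\le\mathbb E[|\eta_0|^2+|\psi(\eta_0)|^2\mid\mathcal G']$. We may therefore replace $C_n'$ by $C_n$ and obtain

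$$\mathbb E\big[\chi(C_n)\big(\mathbf I-C_n\Omega^{-1}+\rho^{-1}D_n\big)\big]\to0.$$

Given $(\mathcal G,x_0)$, observing $d_0$ amounts to observing $\xi+\eta_0$, with $\xi\sim\nu_n$ independent of $\eta_0$. So

$$\mathbb E[D_n\mid\mathcal G,x_0]=\mathbb E[\eta\psi(\eta)^\top]-\Lambda_{\mathrm{id},\psi}(\nu_n).$$

By (EC.7), Lemma EC.3 and (EC.2), this differs from $-C_n\mathcal I(C_n)$ by a term that vanishes in $L^1$. Hence

$$\mathbb E\big[\chi(C_n)\big(\mathbf I-C_n\{\Omega^{-1}+\rho^{-1}\mathcal I(C_n)\}\big)\big]\to0.$$

The sequence $C_n$ is tight and $\chi$ is arbitrary. Every limit in distribution $C$ thus satisfies $C=\Phi(C)$ almost surely. In particular, $C_-\preceq C\preceq\Omega$.

**Step 5: the cost.** Given $(\mathcal G,x_0)$, demand is $\alpha+\bar\beta^\top x_0+r$ with $r\sim\nu_n*p$. By (2) and (EC.7), the averaged barred cost of any method is at least

$$\mathbb E\bar V(\alpha+\bar\beta^\top x_0,\nu_n*p)=\mathbb E\bar V(\alpha+\bar\beta^\top x_0,P_{C_n})+o(1).$$

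Given $\mathcal G$, we have $\bar\beta^\top x_0\sim N(0,\bar\beta^\top\bar\beta)$. Along any subsequence on which $C_n$ converges in distribution to $C$, (EC.5) and (2) show that the right side tends to $\mathbb E\bar{\mathcal J}(C)$. By Lemma EC.4(b), this is at least $\bar{\mathcal J}(C_-)$. □

*Proof of Corollary 1.* The cost under a known model tends to $\mathcal J(0)$ uniformly on $\mathcal B_n$. It remains to show $\mathcal J(C_-)>\mathcal J(0)$.

Suppose $V(f,P_{C_-})=\mathbb EV(f+N_{C_-},P_0)$ for some $f$. Since $C_->0$, an optimal order for $(f,P_{C_-})$ is then optimal for $(f+y,P_0)$ for almost every $y\in\mathbb R$. But the only optimal order is $\bar q$ for large $y$, because $b_1>c_{11}$. It is $0$ for very negative $y$, because $c_{11}>v$. Hence $V(f,P_{C_-})>\mathbb EV(f+N_{C_-},P_0)$ for every $f$, and averaging over $f$ completes the proof. □

## Appendix D: Proof of Theorem 2(ii)

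For $C\succ0$, let $J=\int\nabla\phi\,dP_C$ and $\Sigma=\int\phi\phi^\top dP_C$. The components of $\phi$ are linearly independent and $P_C$ has a positive density, so $\Sigma\succ0$. Define

$$g_{R,C}=J^\top\Sigma^{-1}\phi,\qquad\mathcal I_R(C)=J^\top\Sigma^{-1}J,\qquad\Phi_R(C)=\big(\Omega^{-1}+\rho^{-1}\mathcal I_R(C)\big)^{-1}.$$

The matrix $J$ has rank $T$, so $\mathcal I_R(C)\succ0$. Also

$$\int\nabla g_{R,C}\,dP_C=\int g_{R,C}\,g_{R,C}^\top\,dP_C=\mathcal I_R(C).\tag{EC.9}$$

**Lemma EC.5.** *The matrices $C_R:=\Phi_R^R(\Omega)$ satisfy $0\prec C_R\prec\Omega$, and $C_R\to C_+$ as $R\to\infty$.*

*Proof.* Integration by parts gives $J=-\int\phi\psi_C^\top dP_C$. So $g_{R,C}$ is the $L^2(P_C)$ projection of $-\psi_C$ onto the span of the components of $\phi$.

These spans increase with $R$, and their union is dense. Indeed, if $h$ is orthogonal to all of them, the Fourier transform of $h\,dP_C$ vanishes on a dense set, so $h=0$. Thus $\mathcal I_R\uparrow\mathcal I$ and $\Phi_R\downarrow\Phi$.

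All these maps are continuous on the compact set $\{\Phi(0)\preceq C\preceq\Omega\}$, which $\Phi$ and $\Phi_R$ map into itself. By Dini's theorem applied to traces, $\Phi_R\to\Phi$ uniformly on this set.

Induction gives $\Phi_R^i(\Omega)\succeq\Phi^i(\Omega)\succeq C_+$. Conversely, for fixed $i$, as $R\to\infty$,

$$C_R=\Phi^i\big(\Phi_R^{R-i}(\Omega)\big)+o(1)\preceq\Phi^i(\Omega)+o(1).$$

Now let $i\to\infty$. The strict bounds on $C_R$ follow from $\mathcal I_R\succ0$. □

We use the following published result. It is Theorem 1 of Javanmard and Montanari (2013), put in rectangular form by the embedding in their Section 3.5. See also Feng et al. (2022, Section 6.7).

**State evolution theorem.** *Let $\mathsf A$ be $n\times m$ with iid $N(0,1/n)$ entries, where $m/n\to\rho\in(0,\infty)$. Let $\mathsf U\in\mathbb R^{m\times T}$ and $\mathsf W\in\mathbb R^{n\times T}$ be independent of $\mathsf A$. Suppose their empirical row laws converge almost surely in $W_2$ to the laws of $\bar u$ and $\bar w$. Let $\mathsf F_i,\mathsf G_i:\mathbb R^{2T}\to\mathbb R^T$ be Lipschitz and continuously differentiable, acting row by row. Starting from $\mathsf f^0=\mathsf U$ and $\mathsf y^0=\mathsf A\mathsf U$, define*

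$$\mathsf g^i=\mathsf G_i(\mathsf y^i,\mathsf W),\qquad\mathsf z^{i+1}=\mathsf A^\top\mathsf g^i-\mathsf f^i\mathsf c_i^\top,$$

$$\mathsf f^{i+1}=\mathsf F_{i+1}(\mathsf z^{i+1},\mathsf U),\qquad\mathsf y^{i+1}=\mathsf A\mathsf f^{i+1}-\mathsf g^i\mathsf b_{i+1}^\top.$$

*Here $\mathsf c_i$ and $\mathsf b_{i+1}$ are $1/n$ times the sums over rows of the first-argument Jacobians of $\mathsf G_i$ and $\mathsf F_{i+1}$. Let $\bar y^0,\bar z^{i+1},\bar y^{i+1}$ be centered Gaussian vectors, independent of $(\bar u,\bar w)$, with respective covariances*

$$\rho\,\mathbb E\,\bar u^{\otimes2},\qquad\mathbb E\,\mathsf G_i(\bar y^i,\bar w)^{\otimes2},\qquad\rho\,\mathbb E\,\mathsf F_{i+1}(\bar z^{i+1},\bar u)^{\otimes2},$$

*where $a^{\otimes2}=aa^\top$. Assume these are positive definite. Then, for each fixed $i$, the empirical row laws of $(\mathsf y^i,\mathsf W)$ and $(\mathsf z^{i+1},\mathsf U)$ converge in $W_2$, in probability, to the laws of $(\bar y^i,\bar w)$ and $(\bar z^{i+1},\bar u)$.*

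**Lemma EC.6.** *Fix $R$, and let $\beta^\top\beta\to\Omega$ along a deterministic sequence. The output of Step 1(a) satisfies*

$$\hat\alpha\to\alpha,\qquad(\beta-\hat\beta)^\top(\beta-\hat\beta)\to C_R,\qquad\hat\beta^\top(\beta-\hat\beta)\to0,\qquad\hat\beta^\top\hat\beta\to\Omega-C_R.$$

*The empirical law of $r_1,\dots,r_n$ converges to $P_{C_R}$ in $W_2$.*

*Proof.* The law of large numbers gives $\hat\alpha\to\alpha$, $Y^\top X\beta/n\to\Omega$ and $Y^\top Y/n=O_P(1)$.

Let $\Pi$ project onto the columns of $\beta$. Then $n^{-2}Y^\top X\Pi X^\top Y\to\Omega\Omega^{-1}\Omega=\Omega$. The Gaussian matrix $X(\mathbf I-\Pi)$ is independent of $Y$. Conditioning on $Y$ therefore gives

$$n^{-2}Y^\top X(\mathbf I-\Pi)X^\top Y=mn^{-2}Y^\top Y+o_P(1).$$

Thus $\hat\Omega\to\Omega$.

The algorithm is equivariant under rotations of the covariates. So the laws of the quantities in the lemma depend on $\beta$ only through $\beta^\top\beta$. We may thus assume that the empirical row law of $\mathsf U=\sqrt n\,\beta$ converges in $W_2$ to $N(0,\Omega/\rho)$. To arrange this with the prescribed Gram matrix, take a typical Gaussian array and multiply it on the right by matrices tending to $\mathbf I$.

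Write $C^i=\Phi_R^i(\Omega)$ and $\mathcal I^i=\mathcal I_R(C^i)$. Apply state evolution with $\mathsf A=X/\sqrt n$, $\bar w=\eta$, and

$$\mathsf G_i(y,w)=g_{R,C^i}(y+w),$$

$$\mathsf F_{i+1}(z,u)=u-\rho^{-1}C^{i+1}(z+\mathcal I^iu)=C^{i+1}(\Omega^{-1}u-\rho^{-1}z).$$

We have $\bar y^0\sim N(0,C^0)$. If $\bar y^i\sim N(0,C^i)$, then (EC.9) gives $\bar z^{i+1}\sim N(0,\mathcal I^i)$, and

$$\rho\,\mathbb E\,\mathsf F_{i+1}^{\otimes2}=C^{i+1}(\Omega^{-1}+\rho^{-1}\mathcal I^i)C^{i+1}=C^{i+1},\qquad\rho\,\mathbb E[\bar u\,\mathsf F_{i+1}^\top]=C^{i+1}.\tag{EC.10}$$

By induction, $\bar y^i\sim N(0,C^i)$ for all $i$, and all the covariances are positive definite. Moreover, $\mathsf c_i\to\mathcal I^i$ and $\mathsf b_{i+1}\to-C^{i+1}$.

Write $\approx$ for a difference of Frobenius norm $o_P(\sqrt n)$. We claim that

$$\sqrt n(\beta-\hat\beta^i)\approx\mathsf f^i,\qquad r^i\approx\mathsf y^i+\mathsf W.\tag{EC.11}$$

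This holds for $i=0$ because $\hat\alpha\to\alpha$. Suppose it holds for $i$. Then the empirical law of $r^i$ tends to $P_{C^i}$ in $W_2$. Since $\phi$ and $\nabla\phi$ are Lipschitz, $\hat J$ and $\hat\Sigma$ converge to their population values. So early stopping has vanishing probability, $\hat{\mathcal I}\to\mathcal I^i$, $\hat C\to C^{i+1}$, and $s\approx\mathsf g^i$.

Now $\|\mathsf A\|_{\rm op}=O_P(1)$, and the state evolution iterates have norm $O_P(\sqrt n)$. Recursion (3) therefore gives

$$\sqrt n\,\hat\beta^{i+1}\approx\rho^{-1}\big(\mathsf A^\top\mathsf g^i+(\mathsf U-\mathsf f^i)\mathcal I^i\big)C^{i+1}\approx\rho^{-1}(\mathsf z^{i+1}+\mathsf U\mathcal I^i)C^{i+1}=\mathsf U-\mathsf f^{i+1},$$

$$r^{i+1}\approx\mathsf W+\mathsf A\mathsf f^{i+1}+\mathsf g^iC^{i+1}\approx\mathsf W+\mathsf y^{i+1}.$$

This proves (EC.11). At $i=R$ it gives the residual law. Together with (EC.10), it also shows that $(\beta-\hat\beta)^\top(\beta-\hat\beta)$ and $\beta^\top(\beta-\hat\beta)$ both tend to $C_R$. The other two limits follow by subtraction. □

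Write $[P]_R$ for the image of $P$ under $[\cdot]_R$.

**Lemma EC.7.** *For every $f$ and $P$, $\limsup_{R\to\infty}\bar V(f,[P]_R)\le\bar V(f,P)$.*

*Proof.* Fix a policy $\pi$ and let $r\sim P$. The binning partitions are nested and generate the Borel sets. By martingale convergence, $\mathbb E[\pi_t(r_{<t})\mid[r_{<t}]_R]\to\pi_t(r_{<t})$ almost surely.

Replace this conditional expectation by a nearest point of $\mathcal Q_t$. This at most doubles its distance from $\pi_t(r_{<t})$. We obtain feasible policies that depend only on the binned history and converge almost surely to $\pi$. Since also $[r]_R\to r$, bounded convergence shows that their barred costs under $[P]_R$ tend to that of $\pi$ under $P$. Take the infimum over $\pi$. □

*Proof of Theorem 2(ii).* Fix $R$ and any sequence $\beta\in\mathcal B_n$. Holding out $\lceil\sqrt n\rceil$ products does not change $\rho$, so Lemma EC.6 applies to the training sample.

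Given that sample, the pair $\big(f,\ \alpha-\hat\alpha+(\beta-\hat\beta)^\top x_0\big)$ is Gaussian. Its mean tends to $(\alpha,0)$ and its covariance to the nonsingular matrix $\mathrm{diag}(\Omega-C_R,C_R)$. Adding the independent noise $\eta_0$ shows that the conditional law of $(f,d_0-f)$ converges in total variation to $N(\alpha,\Omega-C_R)\otimes P_{C_R}$.

There are finitely many bins, with $P_{C_R}$-null boundaries. Hence also $\|\hat P-[P_{C_R}]_R\|_1\to0$.

Let $\hat\pi^f$ be the tree solution for forecast $f$, and put $\epsilon_R=\int|r-[r]_R|\,P_{C_R}(dr)$. For every $f$,

$$\begin{aligned}\int\bar\kappa\big(\hat\pi^f([r]_R),f+r\big)P_{C_R}(dr)&\le\int\bar\kappa\big(\hat\pi^f(r),f+r\big)[P_{C_R}]_R(dr)+L\epsilon_R\\&\le\bar V(f,\hat P)+M\|\hat P-[P_{C_R}]_R\|_1+L\epsilon_R\\&\le\bar V(f,[P_{C_R}]_R)+2M\|\hat P-[P_{C_R}]_R\|_1+L\epsilon_R.\end{aligned}$$

For large $n$, resolution $R$ is among the candidates in Step 3. The sequence $\beta$ was arbitrary, so Lemma EC.2 gives

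$$\limsup_{n\to\infty}\ \sup_{\beta\in\mathcal B_n}\overline{\mathrm{Cost}}_n(\beta)\le\mathbb E\bar V\big(\alpha+N_{\Omega-C_R},[P_{C_R}]_R\big)+L\epsilon_R.$$

Now let $R\to\infty$. The laws $P_{C_R}$ have bounded second moments, so $\epsilon_R\to0$. By Lemma EC.5, Lemma EC.4(b) and (2), we may replace $C_R$ by $C_+$ on the right with vanishing error. Lemma EC.7 and the reverse Fatou lemma then bound the limit superior by $\bar{\mathcal J}(C_+)$. □
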